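# Local Projections vs. VARs with Many Stochastic Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Impulse responses are usually estimated from data in levels that contain several stochastic trends. This paper derives the limiting bias and variance of Local Projection (LP) and Vector Autoregression (VAR) estimators when the number $k$ of trends is large and the horizon $h$ is of order $T/k$. The main result covers I(1) linear processes with an observed i.i.d. shock. It lets first the sample size $T$ and then $k$ diverge, with $kh/T\to\tau$. Least-squares LP shrinks the true response by the factor $e^{-2\tau}$, whatever the short-run dynamics, cointegration, or fixed lag length. A correctly specified VAR shrinks it by the Laplace transform of a Marchenko–Pastur law, which is strictly closer to one for every $\tau>0$. For responses of order $k^{-1/2}$, this VAR also has strictly lower variance. The Herbst–Johannsen correction removes the fraction $1/(1+e^{\tau})$ of the LP bias, and doubling its weight removes all of it. The bias ranking also holds when $k$ and $T$ grow proportionally, in a Gaussian VAR(1) with a common root in $(0,1]$.

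## 1 Introduction

The choice between local projections (Jordà, 2005) and VARs is usually described as a trade-off in which LP buys low bias with high variance. Li, Plagborg-Møller and Wolf (2024), henceforth LPW, measure this trade-off in thousands of empirically calibrated data generating processes (DGPs).

Their baseline simulations use data in levels, and two of the findings do not fit the usual description. Least-squares LP is more biased than the VAR at long horizons, although the shock is observed. And the correction of Herbst and Johannsen (2024) removes only about a third of that bias. Conventional first-order asymptotics cannot address either finding, because they assign LP no bias at all.

This paper develops an asymptotic theory in which the bias caused by persistence is of first order and has a closed form. The relevant measure of the horizon is
$$\tau=kh/T,$$
where $k$ is the number of stochastic trends among the controls. With four trends and 200 quarters, as in LPW, a five-year horizon has $h/T=0.1$ but $\tau=0.4$.

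For I(1) linear processes with an observed shock, in the limit where $T\to\infty$ and then $k\to\infty$, there are four lessons.

1. Least-squares LP multiplies the true response by $e^{-2\tau}$. No other feature of the DGP enters this factor.
2. A correctly specified VAR multiplies it by $\mathbb E e^{-\tau\lambda}$, where $\lambda$ has a Marchenko–Pastur law with mean 2. By Jensen's inequality, the VAR is less biased at every $\tau>0$.
3. For responses of order $k^{-1/2}$, both estimators are asymptotically normal, and the correctly specified VAR also has the lower variance at every $\tau>0$. It is then preferred to least-squares LP for every weighting of bias and variance.
4. The Herbst–Johannsen correction changes the LP factor to $e^{-\tau}$. Twice the correction changes it to 1. Both raise the variance.

The first two lessons have an exact counterpart when $k$ and $T$ diverge together, in a Gaussian VAR(1) whose roots all equal some $\rho\in(0,1]$.

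**Literature.** Schorfheide (2005) and Montiel Olea, Plagborg-Møller, Qian and Wolf (2024) study locally misspecified stationary models of fixed dimension. Montiel Olea and Plagborg-Møller (2021) justify LP inference uniformly over persistence when $h/T\to0$, again in fixed dimension. The results below show that small $h/T$ is not enough when there are many trends.

Phillips (1998) shows that VAR responses have random limits when $k$ is fixed and $h\propto T$. Those limits are the starting point here. Abadir, Hadri and Tzavalis (1999) find that the bias of VAR coefficients grows with the number of unit roots. Pope (1990) and Herbst and Johannsen (2024) derive order-$T^{-1}$ biases under stationarity. Mikusheva and Sølvsten (2024) prove that least squares can be inconsistent with many autocorrelated regressors and a few directions of feedback. To my knowledge, none of this work gives the attenuation curves, the variance curves, or their ranking.

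The closest work on the mathematical side concerns cointegration tests. Onatski and Wang (2018) obtain the Wachter and Marchenko–Pastur laws for Johansen's canonical correlations. Bykhovskaya and Gorin (2022) replace the lag operator by a random rotation, an idea that I borrow. Impulse responses require more than canonical correlations: they involve powers of a non-symmetric coefficient matrix and multi-step regressions. Other borrowed tools are credited in the appendix.

**Outline.** Section 2 treats the Gaussian example. Sections 3 and 4 define the general DGPs and the estimators. Section 5 states the main results, and Section 6 concludes. All proofs are in the appendix.

## 2 Attenuation in a large system

### 2.1 Illustrative example

**Model.** Let $w_t\in\mathbb R^k$ satisfy
$$w_t=\rho w_{t-1}+Bu_t,\qquad u_t\overset{iid}{\sim}N(0,I_k),\qquad w_0=0,\tag{1}$$
where $\rho\in(0,1]$ and $B$ is nonsingular and lower triangular with $B_{11}=1$. The outcome $y_t$ is a coordinate of $w_t$, scaled so that its row $a'$ of $B$ has unit length. Its response to the first shock is $\theta_h=\rho^ha_1$.

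**Estimators.** The LP estimator $\hat\beta_h$ is the coefficient on $w_{1,t}$ in a regression of $y_{t+h}$ on $w_{1,t}$, a constant, and $w_{t-1}$. The VAR estimator $\hat\delta_h$ is the first Cholesky response from an unrestricted least-squares VAR(1) with intercept, normalized to a unit impact on $w_{1,t}$.

**Proposition 1.** *In model (1), fix $\rho\in(0,1]$ and $h\ge1$, and let $k,T\to\infty$ with $k/T\to\gamma\in(0,1)$. There is a non-degenerate random variable $\lambda_\gamma\in[0,1]$, whose law depends only on $(\gamma,\rho)$, such that*
$$\hat\beta_h=\theta_h\,(1-\mathbb E\lambda_\gamma)^h+o_p(1),\qquad \hat\delta_h=\theta_h\,\frac{\mathbb E(1-\lambda_\gamma)^{h+1}}{\mathbb E(1-\lambda_\gamma)}+o_p(1).$$
*Both factors lie in $(0,1]$, and the VAR factor is strictly larger. The number $\rho_\gamma\equiv\rho(1-\mathbb E\lambda_\gamma)$ is the smaller root of*
$$\rho(1+\gamma)x^2-(1+\rho^2)x+\rho(1-\gamma)=0.$$
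*For $\rho=1$ it equals $(1-\gamma)/(1+\gamma)$.*

The law of $\lambda_\gamma$ is the limiting distribution of the squared sample canonical correlations between the innovations and the lagged data. These correlations are zero in population, so they measure overfitting.

LP discounts the response at the average overfitting rate. The VAR discounts at each rate separately and then averages, so the least overfitted directions dominate at long horizons.

### 2.2 Outlook

For $\rho=1$ and small $\gamma$, the LP factor is approximately $e^{-2\gamma h}$. The attenuation then builds up over many periods, which suggests that short-run dynamics do not matter for it. The next three sections establish this.

## 3 Data generating processes

The researcher observes a vector $w_t$ and a shock $\varepsilon_t$, which may be an element of $w_t$. She uses a fixed number $p$ of lags. Write $x_t=(w_t',\dots,w_{t-p+1}')'$.

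**Assumption 1.** *After an invertible affine transformation, $x_t$ equals $((\xi_t+z_{1,t})',z_{2,t}')'$, where $\xi_t=\sum_{s=1}^te_s\in\mathbb R^k$ and the following hold.*

1. *$(e_t,\varepsilon_t)$ is a linear function of an i.i.d. vector $\upsilon_t$ with mean zero and finite fourth moments. Moreover, $\operatorname{Var}(e_t)=I_k$ and $\operatorname{Var}(\varepsilon_t)=1$.*
2. *$(z_{1,t}',z_{2,t}')'=\sum_{j\ge0}\Psi_j\upsilon_{t-j}$ with $\sum_jj\|\Psi_j\|<\infty$. The block $z_{2,t}$ is absent or has nonsingular variance.*
3. *The outcome $y_t$ is an element of $w_t$ whose loading $a$ on $\xi_t$ is nonzero. Its units are such that $|a|=1$.*

This is the common-trends representation of a driftless I(1) linear process. It allows cointegration, measurement error, non-invertibility and non-Gaussian shocks. It covers subsets of LPW's factor model whose outcome loads on the trends.

Let $b=\mathbb E(e_t\varepsilon_t)$, so that $|b|\le1$. The impulse response $\theta_h=\operatorname{Cov}(y_{t+h},\varepsilon_t)$ converges as $h\to\infty$ to
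$$\theta\equiv a'b.$$
If the direction of $a$ is drawn uniformly at random, then $\theta$ is of order $k^{-1/2}$.

VAR misspecification enters the results through one number. Choose the matrix $\Pi$ so that the increments of $\tilde\xi_t=\xi_t+z_{1,t}+\Pi z_{2,t}$ are uncorrelated with $z_{2,t-1}$. Define
$$\Upsilon=\sum_{j\ge1}\mathbb E(\Delta\tilde\xi_t\Delta\tilde\xi_{t-j}'),\qquad b_0=\mathbb E(\Delta\tilde\xi_t\varepsilon_t),\qquad \eta=\|\Upsilon\|+|b_0-b|.$$
Call the VAR($p$) *correctly specified* if $x_t-Ax_{t-1}$ is an affine function of $\upsilon_t$ for some $A$. Lemma 5 shows that $\Pi$ exists and that correct specification implies $\eta=0$.

## 4 Estimation methods

**Least-squares LP.** $\hat\beta_h$ is the coefficient on $\varepsilon_t$ in a regression of $y_{t+h}$ on $\varepsilon_t$, a constant, and $x_{t-1}$, for $t=1,\dots,T-h$.

**Bias-corrected LP.** Let $\hat\Gamma_j$ be the $j$-th sample autocovariance of the controls $x_{t-1}$, with divisor $T$. For a weight $c\in[0,2]$, define recursively
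$$\hat\beta^c_h=\hat\beta_h+\frac{c}{T-h}\sum_{j=1}^h\big\{1+\operatorname{tr}(\hat\Gamma_0^{-1}\hat\Gamma_j)\big\}\hat\beta^c_{h-j}.\tag{2}$$
The case $c=0$ is least-squares LP. The case $c=1$ is the iterated Herbst–Johannsen correction.

**Least-squares VAR.** Let $\hat A$ be the slope in a regression of $x_t$ on a constant and $x_{t-1}$. Let $\hat d$ be the coefficient on $\varepsilon_t$ when it is added to that regression. Then $\hat\delta_h$ is the $y$-coordinate of $\hat A^h\hat d$. If $\varepsilon_t$ is ordered first in $w_t$, this is the usual Cholesky estimator with a unit-impact normalization.

## 5 Results

Throughout this section, bias and variance refer to limiting distributions.

### 5.1 Both estimators are attenuated along universal curves

Let $\lambda$ have the Marchenko–Pastur density $\sqrt{6\lambda-\lambda^2-1}/(2\pi\lambda)$ on $[3-2\sqrt2,\,3+2\sqrt2]$. Its mean is 2. Consider a pure birth process started at 0 whose successive jump rates are i.i.d. copies of $\lambda$. Let $p_j(\tau)$ be the probability, given the rates, that it is in state $j$ at time $\tau$. The VAR curves are
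$$g(\tau)=\mathbb Ee^{-\tau\lambda},\qquad v(\tau)=\mathbb E\sum_{j\ge0}p_j(\tau)^2-g(\tau)^2 .$$

For LP, let $m_c$ be the measure on $[0,\tau]$ with a unit mass at $\tau$ and density $c\,e^{-(2-c)(\tau-\sigma)}$. For $\bar b\in[0,1]$, put
$$\kappa(x)=\tfrac14e^{-2x}\{1+\bar b^2(1+2x)\},$$
$$V_c(\tau)=\iint\{\kappa(|\sigma-\sigma'|)-\kappa(\sigma+\sigma')\}\,m_c(d\sigma)\,m_c(d\sigma').$$
In particular,
$$V_0(\tau)=\bar b^2\,\frac{1-(1+2\tau)e^{-4\tau}}2+(1-\bar b^2)\,\frac{1-e^{-4\tau}}4 .$$

**Proposition 2.** *Fix $\tau>0$ and $c\in[0,2]$. Take any sequence of DGPs and lag lengths, indexed by $k$, that satisfy Assumption 1. Set $h=\lfloor\tau T/k\rfloor$. For each $k>2\tau$, the estimators $\hat\beta_h^c$ and $\hat\delta_h$ converge in distribution as $T\to\infty$, to limits denoted $\mathrm{LP}^c_k$ and $\mathrm{VAR}_k$. As $k\to\infty$:*

1. *With $Z_k^c=O_p(1)$,*
$$\mathrm{LP}^c_k=\{e^{-(2-c)\tau}+o_p(1)\}\,\theta+k^{-1/2}Z^c_k .$$
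2. *If $\eta\le1$, then with $Z_k=O_p(1)$,*
$$\mathrm{VAR}_k=\{g(\tau)+o_p(1)\}\,\theta+k^{-1/2}Z_k+O_p(\eta).$$
3. *If $\theta\to0$ and $|b|\to\bar b$, then $Z_k^c\overset d\to N(0,V_c(\tau))$ and $Z_k\overset d\to N(0,\bar b^2v(\tau))$.*

The LP statements place no restriction on $\eta$. If $\theta$ stays away from zero, least-squares LP is inconsistent in this limit even though $h/T\to\tau/k$ is small. Any interval centered on it whose length shrinks to zero then has coverage tending to zero.

### 5.2 A correctly specified VAR dominates least-squares LP

**Proposition 3.** *For every $\tau>0$ and $\bar b\in[0,1]$,*
$$e^{-2\tau}<g(\tau)<1\qquad\text{and}\qquad \bar b^2v(\tau)<V_0(\tau).$$
*Moreover, $v(\tau)\to0$ both as $\tau\to0$ and as $\tau\to\infty$, while $V_0$ increases to $(1+\bar b^2)/4$. Finally, $V_c(\tau)$ is strictly increasing in $c$.*

Suppose that $\sqrt k\,\theta\to\vartheta\ne0$, $|b|\to\bar b$ and $\eta=o(k^{-1/2})$. Proposition 2 gives
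$$\sqrt k(\mathrm{LP}^0_k-\theta)\overset d\to N\big(-(1-e^{-2\tau})\vartheta,\;V_0(\tau)\big),$$
$$\sqrt k(\mathrm{VAR}_k-\theta)\overset d\to N\big(-(1-g(\tau))\vartheta,\;\bar b^2v(\tau)\big).$$
By Proposition 3, the VAR has strictly lower loss $\omega\cdot\text{bias}^2+(1-\omega)\cdot\text{variance}$ for every $\omega\in[0,1]$ and every $\tau>0$.

**Table 1.** Limiting attenuation factors and scaled variances.

| $\tau$ | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| LP factor | 0.82 | 0.61 | 0.37 | 0.14 |
| VAR factor | 0.83 | 0.64 | 0.45 | 0.27 |
| Corrected LP factor, $c=1$ | 0.90 | 0.78 | 0.61 | 0.37 |
| LP variance, $\bar b=1$ | 0.10 | 0.22 | 0.36 | 0.47 |
| VAR variance, $\bar b=1$ | 0.05 | 0.15 | 0.25 | 0.30 |

### 5.3 The standard correction removes less than half of the bias

By Proposition 2, the correction with $c=1$ removes the fraction
$$\frac{e^{-\tau}-e^{-2\tau}}{1-e^{-2\tau}}=\frac1{1+e^\tau}$$
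of the LP bias. With $c=2$ the attenuation disappears at every $\tau$. This estimator requires no knowledge of $k$ or of the cointegrating vectors.

The result concerns permanent responses under exact unit roots. It does not justify $c=2$ for stationary data, which is the case for which $c=1$ was derived.

### 5.4 Discussion: what do the limits say about the simulation evidence?

LPW's baseline design has $\tau\le0.4$. Over that range the limits rank the biases as corrected LP, then VAR, then least-squares LP. This is the ranking that LPW report at long horizons. The predicted share of bias removed by the correction is 40–50%, compared with roughly a third in their simulations. The limits also show a variance cost of correction, a rising LP variance, and a VAR variance that rises and eventually falls.

The agreement is qualitative. LPW's systems have few trends, misspecified VARs and important transitory responses, and their gap between the two standard deviations is larger than in Table 1. I give no finite-$k$ error bounds and have run no simulations.

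## 6 Conclusion and directions for future research

With many stochastic trends, least-squares impulse responses from data in levels are attenuated at horizons of order $T/k$. LP is attenuated more than a correctly specified VAR, and for responses of order $k^{-1/2}$ it is also noisier. In this regime, a case for LP must therefore rest on VAR misspecification or on an effective bias correction.

Three questions remain open. First, Proposition 2 takes limits sequentially, and a joint limit for general DGPs would require uniform conditions on the short-run dynamics. Second, the curves for heterogeneous near-unit roots are unknown. Third, I have not treated external instruments or Bayesian shrinkage.

## Appendix A: Proofs

### A.1 Auxiliary lemmas

Write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm divided by $\sqrt k$. For a $k\times k$ matrix $R$, let $\varphi(R)=k^{-1}\operatorname{tr}R$ and $R^\circ=R-\varphi(R)I$. Let $Y^+=(Y^*Y)^{-1}Y^*$. Let $\langle f\rangle$ be the average of $f(\zeta)$ over the unit circle. Limits of random quantities are in probability unless stated otherwise.

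I use asymptotic freeness in the following form (Voiculescu, 1991; Collins and Śniady, 2006). Take two independent families of matrices with bounded norms and convergent normalized mixed traces. If the law of one family is invariant under unitary or orthogonal conjugation, the joint normalized traces converge to those of free families.

**Lemma 1.** *Let $R$ be a real random $k\times k$ matrix whose law is invariant under orthogonal conjugation, with $\|R\|_2=O_p(1)$. Let $|a|=1$ and $|b|\le1$. Then $a'R^\circ b=O_p(k^{-1/2})$. If also $\|R\|=o_p(\sqrt k)$, $\|R^\circ\|_2^2\to V$, $a'b\to0$ and $|b|\to\bar b$, then $\sqrt k\,a'R^\circ b\overset d\to N(0,\bar b^2V)$.*

*Proof.* Replace $R$ by $O'RO$ for an independent uniform rotation $O$, and condition on $R$. The vector $u=Oa$ is uniform on the sphere, so for any matrix $H$,
$$\mathbb E\,u'Hu=\varphi(H),\qquad \operatorname{Var}(u'Hu)\le2\|H\|_2^2/k.\tag{3}$$
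Write $b=(a'b)a+b_\perp$. The first part contributes $(a'b)O_p(k^{-1/2})$.

Given $u$, the vector $Ob_\perp$ is uniform on a sphere in $u^\perp$. Hence $\sqrt k\,u'R^\circ Ob_\perp$ equals $|b_\perp|\{|R^{\circ\prime}u|^2-(u'R^\circ u)^2\}^{1/2}$ times an asymptotically standard normal variable. Apply (3) to $H=R^\circ R^{\circ\prime}$. ∎

In Lemmas 2–4, $k/n\to\gamma\in(0,1)$ and $X$ is $n\times k$ with i.i.d. Gaussian entries of variance $1/n$. There are three settings.

* **(a)** In model (1) with $B=I$, the matrix $X_j$ has rows $u_{t+j}'/\sqrt n$, and $X=X_0$. The matrix $Y$ has the demeaned rows $w_{t-1}'/\sqrt n$. The matrix $U$ is the cyclic lead operator.
* **(b)** $X$ is complex, $U$ is an independent Haar unitary, $X_j=U^jX$, and $Y=(U-\rho)^{-1}X$.
* **(c)** $X$ is complex, $U$ is diagonal with the $n$-th roots of unity, $X_j=U^jX$, and $Y=F(U)^{-1}X$ for a continuous nonvanishing function $F$.

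In each setting, let $P=YY^+$, $Q=I-P$, $S=X^*X$ and $\hat A^*=\rho I+Y^+X$. For small $\delta>0$, let $F_\delta(\zeta)=\zeta-\rho+(\delta-|\zeta-1|)_+$. This function does not vanish on the circle.

**Lemma 2.** *Consider $\varphi$ of any word in $X_i^*X_j$, $X_i^*PX_j$, $Y^+X$, $S^{\pm1/2}$ and their adjoints. Consider also $k^{-1}\operatorname{tr}$ of any word in $P$ and $U$ that contains $P$. These quantities converge to constants. The limits in (a) and (b) both equal the limit as $\delta\downarrow0$ of those in (c) with $F=F_\delta$.*

*Proof.* The singular values of $X$ stay in a compact subset of $(0,\infty)$ with probability tending to one. In (b) and (c), $X$ is a bounded matrix times $Y$, so $\|Y^+\|$ is bounded uniformly in $\delta$. In (a), the $\rho$-differences of the rows of $Y$ equal rows of $X$ up to a common vector. Demeaning them gives the same bound. Thus all the listed matrices are bounded in norm.

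In (a), $X_j-U^jX$ and $(U-\rho)Y-X$ have bounded rank. Also $F_\delta(\zeta)=\zeta-\rho$ outside an arc of length $O(\delta)$. So in both (a) and (b), $Y-F_\delta(U)^{-1}X$ has rank $O(\delta n)$. Replacing $Y$ by $F_\delta(U)^{-1}X$ therefore changes each word by a bounded matrix of rank $O(\delta n)$, and changes its normalized trace by $O(\delta)$.

After this replacement, Weierstrass approximation reduces every trace to traces of polynomials in the matrices $X^*U^jX$, $j\in\mathbb Z$. In all three settings, $XX^*$ is asymptotically free of $U$ and has the same limiting law. The spectrum of $U$ is asymptotically uniform in all three. The limits therefore exist and agree. ∎

The same argument shows that projecting out a constant, or deleting a bounded number of rows, does not change the limits.

**Lemma 3.** *In setting (b), let $\Lambda=S^{-1/2}X^*PXS^{-1/2}$. There is a matrix $\Theta$ such that*
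$$\hat A^*=S^{-1/2}\{\rho(I-\Lambda)+\Theta\Lambda\}S^{1/2}.$$
*The matrix in braces has norm at most 3. The pair $(\Theta,\Lambda)$ is independent of $S$, and $(O\Theta,\Lambda)\overset d=(\Theta,\Lambda)$ for every fixed unitary $O$. If $\rho=1$, then $\Theta$ is Haar unitary and independent of $\Lambda$.*

*Proof.* Use an orthonormal basis that starts with the columns of $E=XS^{-1/2}$. In this basis $U$ is still Haar and independent of $X$. Partition it conformably and define
$$Z=\begin{pmatrix}I\\(\rho-U_{22})^{-1}U_{21}\end{pmatrix},\qquad \Theta=U_{11}+U_{12}(\rho-U_{22})^{-1}U_{21}.$$
All inverses here and below exist almost surely.

Direct multiplication gives $(U-\rho)Z=E(\Theta-\rho)$, so $\tilde Y\equiv YS^{-1/2}=Z(\Theta-\rho)^{-1}$. Since $Z^*E=I$, we get $\Lambda=(Z^*Z)^{-1}$ and $\tilde Y^+E=(\Theta-\rho)\Lambda$. This proves the formula. The norm bound follows from $\|\tilde Y^+\|\le\|U-\rho\|\le2$.

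Replacing $U$ by $\operatorname{diag}(O,I)U$ preserves its law, fixes $Z$, and sends $\Theta$ to $O\Theta$. If $\rho=1$, then $UZ$ is $Z$ with its top block replaced by $\Theta$. Unitarity of $U$ then gives $\Theta^*\Theta=I$. ∎

For $\rho=1$, this is the analogue of the independence of the scattering and time-delay matrices in Brouwer, Frahm and Beenakker (1997). The trace formulas in the next proof are of a type familiar from high-dimensional least squares (e.g., Bach, 2024).

**Lemma 4.** *In setting (c), put $\psi=(|F|^2+\nu)^{-1}$, where $\nu>0$ solves $\nu\langle\psi\rangle=\gamma$.*

1. *For continuous $d$, $\;n^{-1}\operatorname{tr}\{d(U)P\}\to\nu\langle d\psi\rangle$.*
2. *Let $\alpha,\tilde\alpha$ be continuous with $\langle\psi\alpha\rangle=\langle\psi\tilde\alpha\rangle=0$, and let $L=\{\alpha(U)Y\}^*Q\,\tilde\alpha(U)Y$. Then $\varphi(L)\to\langle\psi\bar\alpha\tilde\alpha\rangle$ and*
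$$\|L^\circ\|_2^2\to\gamma\left\{\langle\psi^2|\alpha|^2|\tilde\alpha|^2\rangle+\frac{\nu\langle\psi^2|\alpha|^2\rangle\langle\psi^2|\tilde\alpha|^2\rangle}{\langle\psi\rangle-\nu\langle\psi^2\rangle}\right\}.$$

*Proof.* Let $f=|F|^{-2}$, with value $f_j$ at the $j$-th root of unity. Let $\chi_j^*$ be the $j$-th row of $X$. The Sherman–Morrison formula gives
$$P_{jj}=\frac{f_j\nu_j}{1+f_j\nu_j},\qquad \nu_j=\chi_j^*(Y^*Y-f_j\chi_j\chi_j^*)^{-1}\chi_j .$$
Concentration of Gaussian quadratic forms and rank-one perturbation give $\max_j|\nu_j-n^{-1}\operatorname{tr}(Y^*Y)^{-1}|\to0$. The constraint $\operatorname{tr}P=k$ identifies the common limit as $\nu$. This proves part 1.

Write $q=1-\nu\psi$, so that $fq=\psi$, and suppress the argument $U$. For real continuous $d_1,d_2$, apply part 1 to $d_2$ with $f$ replaced by $f(1+td_1)$. The left side has a bounded second derivative in $t$, so its first derivative at $t=0$ converges. That derivative is $n^{-1}\operatorname{tr}(d_1Pd_2Q)$. Differentiating the right side, including the equation for $\nu$, gives the limit
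$$\langle d_1d_2q(1-q)\rangle-\frac{\langle d_1q(1-q)\rangle\langle d_2q(1-q)\rangle}{\langle q(1-q)\rangle}.$$
Subtracting this from the limit of $n^{-1}\operatorname{tr}(d_1d_2Q)$ yields
$$n^{-1}\operatorname{tr}(d_1Qd_2Q)\to\langle d_1d_2q^2\rangle+\frac{\langle d_1q(1-q)\rangle\langle d_2q(1-q)\rangle}{\langle q(1-q)\rangle}.\tag{4}$$

Let $Y_0$ hold the first two columns of $Y$, and let $Q_0$ project off the other columns. Put $K(\alpha,\tilde\alpha)=(\alpha Y_0)^*Q_0\tilde\alpha Y_0$. By Frisch–Waugh, the leading $2\times2$ block of $L$ is
$$K(\alpha,\tilde\alpha)-K(\alpha,1)K(1,1)^{-1}K(1,\tilde\alpha).$$
Since $Y_0$ is independent of $Q_0$,
$$K(\alpha,\tilde\alpha)=\{\langle\psi\bar\alpha\tilde\alpha\rangle+o_p(1)\}I_2+O_p(n^{-1/2}),$$
with a scalar $o_p(1)$ term, and likewise for the other arguments. The centering of $\alpha$ and $\tilde\alpha$ now gives $L_{11}\to\langle\psi\bar\alpha\tilde\alpha\rangle$ and $L_{12}=K(\alpha,\tilde\alpha)_{12}+o_p(n^{-1/2})$. The conditional second moment of $\sqrt nK(\alpha,\tilde\alpha)_{12}$ converges to (4) with $d_1=f|\alpha|^2$ and $d_2=f|\tilde\alpha|^2$.

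All moments of $\|L\|\le C\|X\|^2$ are bounded. Unitary invariance therefore gives
$$\mathbb E\varphi(L)=\mathbb EL_{11},\qquad \mathbb E\|L^\circ\|_2^2=k\,\mathbb E|L_{12}|^2+o(1),\qquad k^2\,\mathbb E|L_{12}|^4=O(1).$$
So the two expectations have the claimed limits. The quantities themselves converge to constants by the argument of Lemma 2. ∎

The remaining lemmas concern the general DGP. Let $(W,\tilde W)$ be a standard Brownian motion in $\mathbb R^k\times\mathbb R$. For $r\in[0,\frac12]$, let $\bar W_r$ and $\bar D_r$ be $W(t)$ and $W(t+r)-W(t)$, demeaned over $[0,1-r]$. Let $\mu_r$ be the mean removed from the latter. With integrals over $[0,1-r]$ unless indicated, define
$$M_r=\int\bar W_r\bar W_r',\qquad N_r=\int dW\,\bar W_r',\qquad K_r=\int\bar D_r\bar W_r',\qquad R_r=\bar D_r-K_rM_r^{-1}\bar W_r,$$
$$\Xi_r=\int_0^1dW(s)\,\{W(s\wedge(1-r))-W((s-r)_+)\}'-\mu_rW(1-r)',$$
$$L(r)=I+\frac{\Xi_r-K_rM_r^{-1}N_r'}{1-r},\qquad \pi(r)=\operatorname{tr}\Big\{M_0^{-1}\int\bar W_0(t+r)\bar W_0(t)'\,dt\Big\}.$$

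**Lemma 5.** *Under Assumption 1, $\Pi$ exists, and $\eta=0$ under correct specification. Fix $k$ and $r\in(0,\frac12)$, and let $h=\lfloor rT\rfloor$. As $T\to\infty$,*
$$\hat\delta_h\overset d\to a'\exp\{r(N_0+\Upsilon)M_0^{-1}\}b_0,\qquad \hat\beta_h^c\overset d\to\ell^c(r),$$
*where*
$$\ell^0(r)=a'L(r)b+\frac{\sqrt{1-|b|^2}}{1-r}\int a'R_r\,d\tilde W,$$
$$\ell^c(r)=\ell^0(r)+\frac c{1-r}\int_0^r\{1+\pi(r-s)\}\,\ell^c(s)\,ds.\tag{5}$$

*Proof.* Let $\Phi$ be the population coefficient of $z_{2,t}$ on $z_{2,t-1}$. An eigenvalue of modulus at least one would give a combination of $z_{2,t}$ that is perfectly correlated with its own lag. This contradicts the decay of the autocovariances, so $\Phi$ is stable. The linear equation for $\Pi$ has coefficient $(\Phi-I)\operatorname{Var}(z_{2,t})$ and is therefore solvable.

Under correct specification, $\Delta\tilde\xi_t$ is affine in $(\tilde\xi_{t-1},z_{2,t-1},\upsilon_t)$. Stationarity removes the first argument, and the choice of $\Pi$ removes the second. Then $\Delta\tilde\xi_t-e_t$ is both i.i.d. and the difference of a stationary process, so it is zero. Hence $\eta=0$.

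Now use the coordinates $(\tilde\xi_t,z_{2,t})$. By Skorokhod representation, assume that the scaled partial sums of $(e_t,\varepsilon_t)$ converge uniformly to $(W,\;b'W+\sqrt{1-|b|^2}\,\tilde W)$. Sums of uniformly convergent predictable integrands against these martingales converge to the corresponding Itô integrals (Kurtz and Protter, 1991, Theorem 2.2). Sums of products of a stationary component and a trend, at any lead or lag, are $O_p(T)$ by a second-moment calculation. The normalized Gram matrix of the controls is thus asymptotically block diagonal.

*VAR.* This part follows Phillips (1998). The limit theory for linear processes (Phillips and Solo, 1992) gives $T^{-1}\sum\Delta\tilde\xi_t\tilde\xi_{t-1}'\to N_0+\Upsilon$ for the demeaned regressor. Hence
$$T(\hat A_{11}-I)\to(N_0+\Upsilon)M_0^{-1},\quad \hat A_{12}=O_p(T^{-1/2}),\quad \hat A_{21}=O_p(T^{-1}),\quad \hat A_{22}\to\Phi .$$
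Also $\hat d=O_p(1)$, and its first block tends to $b_0$.

Let $(d_{1,j},d_{2,j})$ be the blocks of $\hat A^j\hat d$, and let $\bar d=\max_{j\le h}|d_{1,j}|$. Stability of $\Phi$ gives $\sum_{j\le h}|d_{2,j}|=O_p(1+\bar d)$. Consequently,
$$\max_{j\le h}|d_{1,j}-\hat A_{11}^jd_{1,0}|=O_p\{T^{-1/2}(1+\bar d)\}.$$
Thus $\bar d=O_p(1)$ and $d_{2,h}\to0$, and the stated limit follows.

*LP.* Since $y_{t-1}$ is a control, the outcome may be replaced by $y_{t+h}-y_{t-1}$. This equals $a'\sum_{j=0}^he_{t+j}$ plus stationary terms. Consider $\chi_h\equiv T^{-1}\sum_t\varepsilon_t(y_{t+h}-y_{t-1})$. The terms with $j=0$ converge to $(1-r)a'b$. Those with $j\ge1$, summed in the order of the date of $e$, converge to the Itô integral appearing in $\Xi_r$, with the limit of the shock process as integrand. The stationary terms vanish because $h\to\infty$.

By block diagonality, only the constant and the trends contribute to the projection on the controls. Frisch–Waugh then gives $\hat\beta_h\to\ell^0(r)$. The same block structure gives $\operatorname{tr}(\hat\Gamma_0^{-1}\hat\Gamma_h)\to\pi(r)$, and this trace is bounded by $\dim x_t$.

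It remains to pass to the limit in (2). By Doob's inequality and monotonicity of Gram matrices, the projection of $(\varepsilon_t)$ on the controls has length $O_p(1)$ uniformly over $h\le T/2$. The outcome vector has length $O_p(T)$, also uniformly. Thus $|\hat\beta_h|\le O_p(1)(1+|\chi_h|)$ uniformly, and $\sup_h\mathbb E\chi_h^2=O(1)$. The step function $s\mapsto\hat\beta_{\lfloor sT\rfloor}$ is therefore $O_p(1)$ in $L^2[0,r]$ and converges in $L^1[0,r]$. Gronwall's inequality turns (2) into (5). ∎

To let $k$ grow, set $r=\sigma/k$ with $\sigma\in[0,\tau]$. Define operators from $\mathbb R^k$ to $L^2[0,1]$ by $\mathcal Y_\sigma u=\sqrt k\,u'\bar W_r$ and $\mathcal D_\sigma u=\sqrt k\,u'\bar D_r$, extending functions by zero. Let
$$\mathcal P_\sigma=\mathcal Y_\sigma\mathcal Y_\sigma^+,\qquad \mathcal E_\sigma=(\mathcal Y_\sigma^+)^*N_r',\qquad \mathcal R_\sigma=(I-\mathcal P_\sigma)\mathcal D_\sigma,\qquad \mathcal C=N_0(kM_0)^{-1}.$$
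Then $K_rM_r^{-1}N_r'=\mathcal D_\sigma^*\mathcal E_\sigma$ and $\mathcal C'=\mathcal Y_0^+\mathcal E_0$.

For $\gamma\le1/10$, let $n$ be the smallest even integer above $k/\gamma$. A superscript $n$ means that $W(t)$ is replaced by $W(\lfloor nt\rfloor/n)$ in integrands, and $r$ by $(\lfloor nr\rfloor+1)/n$. The discretized objects are those of setting (a) with $\rho=1$, up to boundedly many rows. With $\gamma_n=k/n$, they correspond to
$$\mathcal C^n=(\hat A-I)/\gamma_n,\qquad \mathcal E^n=PX/\sqrt{\gamma_n},\qquad \mathcal R^n_\sigma=\sqrt{\gamma_n}\,Q\sum_{0\le j\le nr}X_j .$$
Define also $L^n_\sigma=(\sum_{0\le j\le nr}X_j)^*QX$. Here $Q$ removes the constant as well.

**Lemma 6.** *As $k\to\infty$, the following bounds hold uniformly in $\gamma\le1/10$.*

1. *$\sup_\sigma(\|\mathcal Y_\sigma^+\|+\|\mathcal E_\sigma\|)=O_p(1)$ and $\sup_\sigma\mathbb E\|\mathcal D_\sigma\|^2=O(1)$. The same is true of the discretized operators.*
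2. *For any fixed finite measure $m$ on $[0,\tau]$,*
$$\|\mathcal C-\mathcal C^n\|_2+\|\mathcal P_0-\mathcal P_0^n\|_2+\int\big(\|L(\sigma/k)-L^n_\sigma\|_2+\|\mathcal R_\sigma-\mathcal R^n_\sigma\|_2\big)\,m(d\sigma)=O_p(\sqrt\gamma).$$

*Proof.* The argument for part 1 applies to $W$ and to its discretization alike.

The demeaned covariance operator on $[0,\frac12]$ has $j$-th eigenvalue at least $(2\pi j)^{-2}$ for $j\le4k$. So $M_r\succeq M_{1/2}\succeq(8\pi k)^{-2}GG'$, where $G$ is a $k\times4k$ standard Gaussian matrix. Since $GG'\succeq(k/2)I$ with probability tending to one, $\sup_\sigma\|\mathcal Y_\sigma^+\|=O_p(1)$.

Let $Z=(1,W')'$, $H_t=\int_0^tZZ'$ and $\Omega=\operatorname{diag}(k^{-2},k^{-1}I)$. The preceding bound and $|\int_0^{1/2}W|^2=O_p(k)$ give $\Omega\preceq O_p(1)H_{1/2}$. The demeaned covariance operator on $[0,1]$ has $j$-th eigenvalue at most $j^{-2}$. Concavity of $\log\det$, applied on $L^2[0,1]$, and eigenvalue interlacing give
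$$\mathbb E\log\det(I+\Omega^{-1}H_1)\le\log(1+2k^2)+\sum_{j\ge1}\log(1+k^2/j^2)=O(k).$$

Next apply the method of mixtures (de la Peña, Klass and Lai, 2004). For a unit vector $u$, average the exponential martingale of $\int x'Z\,d(u'W)$ over $x\sim N(0,\Omega^{-1})$. By Ville's inequality, with probability at least $1-e^{-2k}$,
$$\Big|(\Omega+H_t)^{-1/2}\int_0^tZ\,d(u'W)\Big|^2\le\log\det(I+\Omega^{-1}H_1)+4k\quad\text{for all }t\le1.$$
Take a union bound over a $\frac12$-net of the sphere with at most $5^k$ points. This gives $\sup_r\|N_rM_r^{-1}N_r'\|=O_p(k)$, which is the bound on $\mathcal E_\sigma$.

The coordinates of $\bar D_r$ are i.i.d. Gaussian, with a covariance operator of trace at most $r$ and norm at most $r^2$. The standard norm bound for Gaussian matrices gives $\mathbb E\|\mathcal D_\sigma\|^2\le Ck(r+kr^2)=O(1)$.

For part 2, every entry of $N_r$ and $\Xi_r$, and every coordinate of $\bar W_r$ and $\bar D_r$, has mean squared discretization error $O(1/n)$. This holds uniformly in $r$, by the Itô isometry. The errors in $N_r$, $\Xi_r$, $\mathcal Y_\sigma$ and $\mathcal D_\sigma$ thus have $\mathbb E\|\cdot\|_2^2=O(k/n)=O(\gamma)$. The same holds for $S-I$.

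For injective operators with bounded pseudoinverses, the pseudoinverse and the range projection are Lipschitz in the Hilbert–Schmidt norm (Wedin, 1973). Moreover,
$$\mathcal E-\mathcal E^n=(\mathcal Y^+)^*\{(N-N^n)'+(\mathcal Y^n-\mathcal Y)^*\mathcal E^n\}+(\mathcal P-\mathcal P^n)\mathcal E^n .$$
Now use $\|AB\|_2\le\|A\|\|B\|_2$, part 1, and Cauchy–Schwarz. Each error in the statement is bounded by an $O_p(1)$ variable that does not depend on $\sigma$, times a variable whose mean is $O(\sqrt\gamma)$ uniformly in $\sigma$. Integrating over $\sigma$ completes the proof. ∎

### A.2 Proof of Proposition 1

By equivariance, work with $B=I$ and the outcome $a'w_t$. In setting (a), put $L_h=(\sum_{j=0}^h\rho^{h-j}X_j)^*QX$. With the appropriate sample size in each case, and with the constant projected out,
$$\hat\beta_h=\frac{(a'L_h)_1}{(L_0)_{11}},\qquad \hat\delta_h=\frac{(a'\hat A^hL_0)_1}{(L_0)_{11}} .$$
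These matrices are bounded in norm and orthogonally invariant. By Lemma 1, it suffices to find their normalized traces.

**VAR.** Let $\lambda_\gamma$ have the limiting spectral law of $\Lambda$, which exists by Lemma 2. In setting (b), $L_0=S^{1/2}(I-\Lambda)S^{1/2}$. Use Lemma 3 and average over $O=e^{it}I$, which removes every term containing $\Theta$. Since $S$ is independent of $(\Theta,\Lambda)$ and $\mathbb ES=I$,
$$\mathbb E\varphi(\hat A^h)=\rho^h\,\mathbb E\varphi\{(I-\Lambda)^h\},\qquad \mathbb E\varphi(\hat A^hL_0)=\rho^h\,\mathbb E\varphi\{(I-\Lambda)^{h+1}\}.$$
The traces on the left are uniformly integrable and converge to constants. Their limits are therefore $\rho^h\mathbb E(1-\lambda_\gamma)^h$ and $\rho^h\mathbb E(1-\lambda_\gamma)^{h+1}$. This proves the formula for $\hat\delta_h$.

**The law of $\lambda_\gamma$.** In (b), $\operatorname{tr}\hat A^{*h}=\operatorname{tr}(PU)^h$ for $h\ge1$. By Lemma 2, these moments can be computed in (c), where their generating function is $\varphi[\{Y^*(I-xU)Y\}^{-1}Y^*Y]$.

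Let $d=1-x_1\operatorname{Re}\zeta-x_2\operatorname{Im}\zeta$ with $x_1,x_2$ small and real. Lemma 4, applied with $Fd^{-1/2}$, gives
$$\varphi[\{Y^*d(U)Y\}^{-1}Y^*Y]\to\frac1\gamma\Big\langle\frac{\nu}{|F|^2+\nu d}\Big\rangle,\qquad\text{where}\quad\Big\langle\frac{\nu d}{|F|^2+\nu d}\Big\rangle=\gamma .$$
Both sides are analytic in $(x_1,x_2)$ near zero, and the left side is uniformly bounded on a complex neighborhood. The Taylor coefficients therefore converge. Set $(x_1,x_2)=(x,ix)$ and let $F=F_\delta\to\zeta-\rho$. The coefficients are continuous in $F$ by the implicit function theorem.

On the circle, the denominator equals
$$D(\zeta)=1+\rho^2+\nu-(\rho+\nu x)\zeta-\rho/\zeta .$$
It has a single zero $\varrho=\varrho(x)$ inside the disc. Residues give
$$\langle1/D\rangle=\frac{\varrho}{\rho-(\rho+\nu x)\varrho^2},\qquad \langle\zeta/D\rangle=\varrho\,\langle1/D\rangle .$$
The equation $D(\varrho)=0$ reads $\nu(1-x\varrho)=(\rho-\varrho)(1-\rho\varrho)/\varrho$. Eliminating $\nu$ gives
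$$\mathbb E\frac1{1-x\rho(1-\lambda_\gamma)}=\frac1{1-x\varrho},\qquad \frac{(\rho-\varrho)(1-\rho\varrho)}{\rho(1-\varrho^2)}=\frac{\gamma(1-x\varrho)}{1-(1-\gamma)x\varrho}.\tag{6}$$

The first-order terms show that $\varrho(0)=\rho_\gamma$. It lies in $(0,\rho)$ because $\nu>0$, so it is the smaller root of the stated quadratic.

The second-order terms give $\rho^2\operatorname{Var}(\lambda_\gamma)=\varrho'(0)$. The right side of the second equation in (6) has derivative $-\gamma^2\rho_\gamma\ne0$ at $x=0$. Hence $\varrho'(0)\ne0$ and $\lambda_\gamma$ is non-degenerate. Jensen's inequality now ranks the two factors strictly.

**LP.** For $F=\zeta-\rho$ we have
$$\psi=(\rho_\gamma/\rho)\,|1-\rho_\gamma\zeta|^{-2},\qquad \langle\psi\zeta^j\rangle=\rho_\gamma^{|j|}\langle\psi\rangle .$$
In (c), $\sum_j\rho^{h-j}X_j=\alpha(U)Y$, where $\alpha\to\zeta^{h+1}-\rho^{h+1}$ uniformly as $\delta\downarrow0$. Since $QY=0$, a constant may be added to $\alpha$. The centered limit is
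$$\alpha_h=\zeta^{h+1}-\rho_\gamma^{h+1}.$$
Lemmas 2 and 4 give $\varphi(L_h)\to\langle\psi\bar\alpha_h\alpha_0\rangle=\rho_\gamma^{h+1}/\rho$. Hence $\varphi(L_h)/\varphi(L_0)\to\rho_\gamma^h$. ∎

### A.3 Proof of Proposition 2

Lemma 5 gives the limits as $T\to\infty$. To let $k\to\infty$, compute the limits for the discretized matrices at fixed $\gamma$, and then send $\gamma\to0$ using Lemma 6. Throughout, $\rho=1$.

**VAR.** By Lemma 6, $\lambda_\gamma/\gamma$ has support bounded uniformly in $\gamma$. Let $G=\mathbb E(s+\lambda_\gamma/\gamma)^{-1}$. Substituting $x=(1+\gamma s)^{-1}$ and $\varrho=1-\gamma R$ in (6) gives
$$R=\frac1G-s,\qquad \frac R{2-\gamma R}=\frac1{1+(1-\gamma R)G}.$$
This identity holds for large $s$, and hence for all $s>0$ by analyticity. As $\gamma\to0$, $G$ converges to the positive solution $G_s$ of
$$sG_s^2+(s+1)G_s=1.\tag{7}$$
This is the Marchenko–Pastur equation, and $G_s=\mathbb E(s+\lambda)^{-1}$. So $\lambda_\gamma/\gamma\overset d\to\lambda$.

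By Lemma 3, $\Theta$ and $\Lambda$ are asymptotically free. Also $\|S-I\|\le3\sqrt\gamma$ with probability tending to one. Lemmas 2 and 6 then show that the normalized mixed traces of $\mathcal C'$ and $\mathcal C$ converge to those of
$$\mathbf c=(\mathbf u-1)\boldsymbol\lambda$$
and its adjoint. Here $\mathbf u$ is a Haar unitary, and $\boldsymbol\lambda$ is self-adjoint, free of $\mathbf u$, and distributed as $\lambda$. Write $\varphi$ for the limiting trace as well.

Since $\|\mathcal C\|=O_p(1)$, the convergence extends to exponentials. Averaging over the phase of $\mathbf u$ gives $\varphi(e^{\tau\mathbf c})=g(\tau)$.

For functions $f_i,\tilde f_i$ of $\boldsymbol\lambda$,
$$\varphi\{(f_0\mathbf uf_1\cdots\mathbf uf_j)(\tilde f_0\mathbf u\tilde f_1\cdots\mathbf u\tilde f_l)^*\}=1\{j=l\}\prod_{i=0}^j\varphi(f_i\tilde f_i^*).\tag{8}$$
For $j\ne l$ this follows from phase invariance, and for $j=l\le1$ from freeness. For $j=l\ge2$, split $f_j\tilde f_j^*$ and $\tilde f_0^*f_0$ into means and centered parts. Any term containing one of the means is a shorter expression of the same form. The term with both parts centered has trace zero. Indeed, splitting its other factors produces only alternating products of centered functions and nonzero powers of $\mathbf u$. Induction proves (8).

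For large $s$, expand $(s-\mathbf c)^{-1}=\sum_j(s+\boldsymbol\lambda)^{-1}\{\mathbf u\boldsymbol\lambda(s+\boldsymbol\lambda)^{-1}\}^j$. By (8), the double Laplace transform of $\varphi(e^{\tau\mathbf c}e^{\tau'\mathbf c^*})$ is
$$H(s,t)=\mathbb E\frac1{(s+\lambda)(t+\lambda)}\;\sum_{j\ge0}\Big\{\mathbb E\frac{\lambda^2}{(s+\lambda)(t+\lambda)}\Big\}^j.\tag{9}$$
This is also the transform of $\mathbb E\sum_jp_j(\tau)p_j(\tau')$. Hence $\|(e^{\tau\mathcal C})^\circ\|_2^2\to v(\tau)$.

Since $\|(kM_0)^{-1}\|=O_p(1)$, Lemma 5 gives $\mathrm{VAR}_k=a'e^{\tau\mathcal C}b+O_p(\eta)$. Lemma 1, with $R=e^{\tau\mathcal C}$, proves the VAR claims.

**LP.** By Lemmas 2 and 4, $k^{-1}\operatorname{tr}(PU^j)\to\rho_\gamma^j$. The quantity $\pi(r)$ is the trace of $\mathcal P_0$ times the truncated shift by $r$. Replacing $\mathcal P_0$ by $\mathcal P_0^n$ changes $\pi(r)/k$ by $O_p(\sqrt\gamma)$ and makes it linear in $r$ between grid points. Since $\rho_\gamma^{\sigma/\gamma}\to e^{-2\sigma}$, we obtain $\pi(\sigma/k)/k\to e^{-2\sigma}$. Also $|\pi|\le k$.

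On the $\sigma$ scale, the kernel in (5) is therefore bounded and converges to $ce^{-2(\sigma-\sigma')}$. The resolvent of this limiting kernel is $ce^{-(2-c)(\sigma-\sigma')}$. The Neumann series gives
$$\mathrm{LP}_k^c=\int\ell^0(\sigma/k)\,\hat m(d\sigma).$$
Here $\hat m$ has a unit mass at $\tau$ and a bounded density that converges in $L^1$ to that of $m_c$. It is a rotation-invariant function of $W$. Define
$$\bar L=\int L(\sigma/k)\,\hat m(d\sigma),\qquad \bar{\mathcal R}=\int(1-\sigma/k)^{-1}\mathcal R_\sigma\,\hat m(d\sigma).$$
Conditionally on $W$,
$$\mathrm{LP}_k^c\sim N\big(a'\bar Lb,\;k^{-1}(1-|b|^2)\|\bar{\mathcal R}a\|_{L^2}^2\big).\tag{10}$$

At fixed $\gamma$, the discretized versions of $\bar L$ and $\bar{\mathcal R}$ are linear combinations over boundedly many horizons. Lemmas 2 and 4 apply, with $\alpha$ the corresponding combination of the $\alpha_h$. The limit of $\|\bar{\mathcal R}^n\|_2^2$ is $\gamma\langle\psi|\alpha|^2\rangle$. Because $\psi|\alpha_0|^2=\rho_\gamma$, the limit of $\|(\bar L^n)^\circ\|_2^2$ is
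$$\rho_\gamma\Big\{\gamma\langle\psi|\alpha|^2\rangle+\frac{\langle\psi\rangle}{\langle\psi\rangle-\nu\langle\psi^2\rangle}\,\gamma\nu\langle\psi^2|\alpha|^2\rangle\Big\}.\tag{11}$$

Here $\nu=(1-\rho_\gamma)^2/\rho_\gamma$. As $\gamma\to0$ with $\gamma j\to x\ge0$, locally uniformly in $x$,
$$\gamma\langle\psi\zeta^j\rangle=\frac{\gamma\rho_\gamma^{j+1}}{1-\rho_\gamma^2}\to\kappa_1(x)\equiv\frac{e^{-2x}}4,$$
$$\gamma\nu\langle\psi^2\zeta^j\rangle=\gamma\nu\rho_\gamma^{j+2}\,\frac{1+\rho_\gamma^2+j(1-\rho_\gamma^2)}{(1-\rho_\gamma^2)^3}\to\kappa_2(x)\equiv\frac{(1+2x)e^{-2x}}8 .$$
The fraction in (11) thus tends to 2. Expanding $\alpha_h\bar\alpha_j$ shows that the two quadratic forms in (11) tend to
$$I_i=\iint\{\kappa_i(|\sigma-\sigma'|)-\kappa_i(\sigma+\sigma')\}\,m_c(d\sigma)\,m_c(d\sigma'),\qquad i=1,2.$$

Lemma 6 now yields
$$\varphi(\bar L)\to\int e^{-2\sigma}m_c(d\sigma)=e^{-(2-c)\tau},\qquad \|\bar L^\circ\|_2^2\to I_1+2I_2,\qquad \|\bar{\mathcal R}\|_2^2\to I_1 .$$
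For every $\gamma$, $\|\bar L\|\le\|\bar L^n\|+\sqrt k\,\|\bar L-\bar L^n\|_2$, so $\|\bar L\|=o_p(\sqrt k)$. Also $\|\bar{\mathcal R}\|=O_p(1)$, so (3) gives $\|\bar{\mathcal R}a\|_{L^2}^2\to I_1$.

Apply Lemma 1 to $\bar L$ in (10). This proves part 1. Under the conditions of part 3, the limit is normal with variance
$$\bar b^2(I_1+2I_2)+(1-\bar b^2)I_1=V_c(\tau),$$
since $\kappa=\kappa_1+2\bar b^2\kappa_2$. ∎

### A.4 Proof of Proposition 3

The bounds on $g$ follow from Jensen's inequality and $\lambda>0$. The function $\kappa$ is strictly decreasing, so the kernel in $V_c$ is positive for $\sigma,\sigma'>0$. The measure $m_c$ increases with $c$. These facts give the claims about $V_c$ and $V_0=\kappa(0)-\kappa(2\tau)$.

Clearly $v(0)=0$. Next, $p_j(\tau)$ is the density of the $(j+1)$-th jump time divided by the last rate. All rates lie in $[\frac16,6]$. Fourier inversion therefore bounds $p_j(\tau)$ by $\int(1+x^2/36)^{-(j+1)/2}dx$, which vanishes as $j\to\infty$. For fixed $j$, $p_j(\tau)\to0$ as $\tau\to\infty$. Hence $v(\tau)\le\mathbb E\max_jp_j(\tau)\to0$.

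It remains to show that
$$v(\tau)<\tfrac12\{1-(1+2\tau)e^{-4\tau}\}.\tag{12}$$

**Step 1: transforms.** Put $q_s=G_s/(1+G_s)$. Equation (7) becomes $q_s=(s+3-2q_s)^{-1}$. It also implies $s^2G_s=G_s^{-1}-4(1+G_s)^{-2}$. Partial fractions in (9) give
$$H(s,t)=\frac{G_s-G_t}{t^2G_t-s^2G_s}=\frac{G_sG_t}{1-4q_sq_t(2-q_s-q_t)}.\tag{13}$$
By Lagrange inversion, $q_s^n$ is the Laplace transform of
$$A_n(\tau)=e^{-3\tau}\frac{\tau^{n-1}}{(n-1)!}\sum_{m\ge0}\frac{(2\tau^2)^m\,n!}{m!\,(m+n)!}.$$
Thus $g=\sum_{n\ge1}A_n$ and $A_{n+1}\le\tau A_n/n$. The sum over $m$ is at most $e^{2\tau^2/(n+1)}$.

**Step 2: $v+g^2$ is nonincreasing.** Substituting $s=q_s^{-1}-3+2q_s$, and likewise for $t$, in (13) verifies the identity
$$G_s+G_t-(s+t)H=\tfrac12(s+1-2q_s)(t+1-2q_t)(H-G_sG_t).$$
The left side is the transform of $-(\partial_\tau+\partial_{\tau'})\varphi(e^{\tau\mathbf c}e^{\tau'\mathbf c^*})$.

Let $\mathbf r(\tau)=e^{\tau\mathbf c}-g(\tau)$, so that $\mathbf r(0)=0$. Let $\tilde{\mathbf r}=\dot{\mathbf r}+\mathbf r-2A_1\star\mathbf r$, where $\star$ denotes convolution. The right side is the transform of $\frac12\varphi\{\tilde{\mathbf r}(\tau)\tilde{\mathbf r}(\tau')^*\}$. Setting $\tau'=\tau$ gives
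$$(v+g^2)'=-\tfrac12\varphi(\tilde{\mathbf r}\tilde{\mathbf r}^*)\le0 .$$

**Step 3: $\tau\le\frac12$.** Expand (13) as
$$H-G_sG_t=\sum_{n\ge1}4^n\sum_{j=0}^n\binom nj\,q_s^{n+1}(1-q_s)^{j-1}\;q_t^{n+1}(1-q_t)^{n-j-1}.$$
This is a convergent power series in $(s+3)^{-1}$ and $(t+3)^{-1}$, so it can be inverted term by term.

For $1\le j\le n$, the inverse transform of $q_s^{n+1}(1-q_s)^{j-1}$ is an alternating sum with decreasing terms. It therefore lies in $[0,A_{n+1}]$. For $j=0$ it is positive and at most $A_{n+1}/\{1-\tau/(n+1)\}$. Each product has at most one factor of the second kind. Therefore
$$v(\tau)\le e^{-6\tau}\sum_{n\ge1}\frac{(8\tau^2)^n}{(n!)^2}\,\frac{e^{4\tau^2/(n+2)}}{1-\tau/(n+1)}.\tag{14}$$

Using $n\cdot n!\ge4^{n-1}$ and $(1-\tau/2)^{-1}\le e^{2\tau/3}$, we get
$$e^{4\tau}v(\tau)/\tau^2\le8\exp(-4\tau/3+10\tau^2/3).$$
This is at most 8 for $\tau\le0.4$, and below 9.46 for $\tau\le0.5$.

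The right side of (12), multiplied by $e^{4\tau}/\tau^2$, is at least
$$\tau^{-1}+4+\tfrac{16}3\tau+\tfrac{16}3\tau^2\ \ge\ 8.61+\tfrac{16}3\tau^2 .$$
This always exceeds 8, and it exceeds 9.46 for $\tau\ge0.4$. So (12) holds on $(0,\frac12]$.

**Step 4: $\tau\ge\frac12$.** The bound (14) gives
$$v(\tfrac12)\le e^{-3}\big(\tfrac83e^{1/3}+\tfrac65e^{1/4}\cdot1.253\big)<0.282 .$$
Step 1 gives
$$g(\tfrac12)\le e^{-3/2}\{e^{1/4}+e^{1/6}(e^{1/2}-1)\}<0.46 .$$
By Step 2, $v(\tau)<\frac12-g(\tau)^2$ for all $\tau\ge\frac12$.

Keeping only the terms $m=0,1$ in $g=\sum_nA_n$ gives $e^{2\tau}g(\tau)\ge1+2(\tau-1+e^{-\tau})$. Hence
$$e^{4\tau}g(\tau)^2\ge1+4(\tau-1+e^{-\tau})>\tfrac12+\tau ,$$
where the last inequality uses $\min_\tau(3\tau+4e^{-\tau})=3+3\log\frac43>\frac72$. Combining this with $v<\frac12-g^2$ proves (12). ∎
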